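# Half twists, torus knots and unknotting number

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every odd $m\ge 3$ we give infinitely many two-bridge knots of unknotting number $m-1$ whose connected sum with the torus knot $T(2,m+2)$ can be unknotted with $m$ crossing changes. Adding this torus knot, of unknotting number $(m+1)/2$, therefore costs at most one change. In particular the infimum of $u(K\#J)/(u(K)+u(J))$ over pairs of nontrivial two-bridge knots is at most $2/3$. The same construction shows that additivity fails for an infinite family of genus two knots of unknotting number one, starting with $7_7$ and $8_{13}$. The short sequences all come from one relation in the four-strand braid group, and no computer is needed.

## 1. Introduction

We use a factorization of the half twist to make each crossing change in a connected sum do more than one job.

### 1.1. Motivation

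The *unknotting number* $u(K)$ is the smallest number of crossing changes that turn $K$ into the unknot. Call
$$u(K)+u(J)-u(K\#J)$$
the *saving* of the pair $K,J$, and call the two knots *partners* if it is positive. Partners exist by a theorem of Brittenham and Hermiller [BH1], but their short unknotting sequences have come from computer searches. This leaves two basic questions. Why do such sequences exist, and how much of the unknotting number of a summand can disappear?

Dranowski, Kabkov and Tubbenhauer [DKT1] noticed that the sequence for $4_1\#9_{10}$ leaves a twist region untouched. Varying that region gives infinitely many partners of the figure-eight knot. We give a move that leaves a whole rational tangle untouched in each summand, and whose length can be varied too.

### 1.2. Contributions

- *A mechanism.* For odd $m$, a relation among four-braids turns a connected sum of two two-bridge knots into an explicit Montesinos knot in $m$ crossing changes (Proposition 3.2). Both summands are arbitrary.

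- *A torus knot for the price of one change.* For every odd $m\geq3$ there are infinitely many two-bridge knots $K$ with
$$u(K)=m-1,\qquad u(T(2,m+2))=\tfrac{m+1}{2},\qquad u(K\#T(2,m+2))\le m.$$
More generally, every double twist knot $J=C(a,k)$ with $a\ge4$ even and $k\ge1$ satisfies $u(K\#J)\le u(K)+1$ for infinitely many two-bridge knots $K$ (Theorem 4.1).

- *Partners after twisting.* Take any knot and add $N$ full twists to two or more strands that run in the same direction. For large $N$ the result has a two-bridge partner, and the saving grows at least linearly in $N$ (Corollary 4.6).

- *Knots of unknotting number one.* Each knot $E$ in an infinite family $7_7,8_{13},9_{14},10_{10},\dots$ has infinitely many two-bridge partners $P$ with $u(P\#E)\le u(P)=3$ (Theorem 5.1).

The first pair of partners was $7_1$ and its mirror image [BH1], and Wang and Zhang verified it by diagrams [WZ]. Brittenham and Hermiller then found the pairs $(4_1,9_{10})$, $(5_1,8_2)$ and $(7_5,7_1)$, with suitable mirrors [BH2]. Further pairs appear in [DHJM], and infinite families for the figure-eight and the trefoil in [DKT1] and [DKT2]. In these examples the certified saving is one change, and the best certified ratio $u(K\#J)/(u(K)+u(J))$ is $3/4$. Summing copies of $(5_1,8_2)$ increases the saving, but the summands become composite and the ratio stays the same. Our construction grew out of rewriting the diagrams for that pair with a variable tangle in each summand.

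Brittenham and Hermiller conjecture that every nontrivial knot has a partner [BH2, Conjecture 4.1]. They single out knots of unknotting number one, which cannot inherit a partner from a simpler knot. The only such knots covered by the papers above are $3_1$ and $4_1$.

We do not prove their conjecture. We also do not answer whether $u(K\#J)\ge u(K)$ always holds [BH1, Question 4.1], and our bounds for the sums are upper bounds only. A positive answer to that question would put the infimum of the ratio between $1/2$ and $2/3$.

### 1.3. How to read this paper

Section 2 collects what we need about rational tangles. Section 3 contains the move and is the heart of the paper. Section 4 applies it to torus knots and double twist knots, where the partners are certified by their signatures. Section 5 treats unknotting number one and uses the lattice argument of [DKT1].

## 2. Background and notation

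### 2.1. Tangles and two-bridge knots

Write $\mathsf t(r)$ for the rational tangle of fraction $r\in\mathbb Q\cup\{\infty\}$. The sum $S+T$ places $S$ to the left of $T$, and the product $S*T$ places $S$ above $T$. The closure $N$ joins the two upper ends and the two lower ends. The closure $D$ joins the two left ends and the two right ends.

Our braids are drawn vertically, so it is convenient to put
$$\langle r\rangle=\mathsf t(1/r),\qquad B(r)=D\langle r\rangle .$$
For an integer $a$, the box $\langle a\rangle$ is a vertical column of $a$ half twists, and $B(a)$ is a torus link $T(2,a)$. We use four standard facts, see [KL] and [ES].

- **(T1)** For $a\in\mathbb Z$, adding $\mathsf t(a)$ on either side of $\mathsf t(r)$ gives $\mathsf t(r+a)$. Stacking $\langle a\rangle$ above or below $\langle r\rangle$ gives $\langle r+a\rangle$.
- **(T2)** A quarter turn in the plane takes $\mathsf t(r)$ to $\mathsf t(-1/r)$. A half turn preserves it.
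- **(T3)** For coprime $p,q$, the link $B(p/q)$ is a two-bridge link of determinant $|p|$, with mirror image $B(-p/q)$. If $1/r-1/r'\in\mathbb Z$, then $B(r)=B(r')$. The knot $B(\infty)$ is trivial.
- **(T4)** If $|pq'+p'q|=1$, then $N(\mathsf t(p/q)+\mathsf t(p'/q'))$ is the unknot.

Nontrivial two-bridge knots are prime. They are also invertible, so their connected sums need no choice of orientation.

### 2.2. Continued fractions and the signature

All continued fractions have minus signs:
$$[a_1,\dots,a_s]=a_1-1/[a_2,\dots,a_s].$$
The last entry may be rational or $\infty$, and the others are integers. We abbreviate $B([a_1,\dots,a_s])$ to $B[a_1,\dots,a_s]$, and write $a^{(i)}$ for $i$ consecutive entries equal to $a$. The integer entries are the twist regions of a diagram, so altering one of them by two is a crossing change.

For an integer $b\ge1$, induction gives $[(-2)^{(b-1)},z-1]=-1-1/(b-1-1/z)$. Hence
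$$[a,b,z]=[a-1,(-2)^{(b-1)},z-1]. \tag{2.1}$$
By (T3) this also gives
$$B[b,z]=B[(-2)^{(b-1)},z-1]. \tag{2.2}$$

**Lemma 2.1.** *If $s$ is even and $a_1,\dots,a_s$ are nonzero even integers, then $K=B[a_1,\dots,a_s]$ is a knot of genus $s/2$, and*
$$2u(K)\ \ge\ |\sigma(K)|=\Big|\sum_i\operatorname{sgn}(a_i)\Big|.$$

*Proof.* The knot bounds a plumbing of $s$ twisted annuli. Its Seifert matrix is triangular with nonzero diagonal, so this surface has minimal genus. Up to an overall sign, the symmetrized matrix is tridiagonal with diagonal $a_1,\dots,a_s$ and neighboring entries $\pm1$. Its pivots, taken from the end, are the tails $[a_i,\dots,a_s]$. By induction each tail has absolute value greater than one and has the sign of $a_i$. The inequality is Murasugi's [Mu]. ∎

### 2.3. Shortening two twist regions at once

The following kind of crossing change goes back to the examples of Nakanishi [Na] and Bleiler [Bl].

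**Lemma 2.2.** *Let $m\geq1$ be odd, $c\in\mathbb Z$ and $z\in\mathbb Q\cup\{\infty\}$. Then $(m-1)/2$ crossing changes turn $B[m,m,c,z]$ into $B(z)$.*

*Proof.* We have $[a,w]=[a-1,-1,w-1]$ and $[a-1,1,w-1]=[a-2,w-2]$. Thus one change lowers the first two entries by two each. After $(m-1)/2$ changes the fraction is $[1,1,c,z]$, whose reciprocal is $1-c+1/z$. Now apply (T3). ∎

## 3. The half twist move

### 3.1. A relation among four-braids

We read braids from top to bottom. The generator $\sigma_i$ is the crossing $\mathsf t(1)$ placed on strands $i$ and $i+1$. Let $\Delta$ be the half twist on four strands [Ga]. Conjugation by $\Delta$ exchanges $\sigma_1$ and $\sigma_3$ and fixes $\sigma_2$. The full twist $\Delta^2$ is central.

**Lemma 3.1.** *For even $n\ge2$, a sequence of $n-1$ crossing changes and braid isotopies turns*
$$\sigma_1^{\,n}\sigma_2\sigma_1^{\,n}\qquad\text{into}\qquad \sigma_3^{-n}\sigma_2^{-1}\sigma_3^{-n}\Delta^n .$$

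*Proof.* Put $X=\sigma_1\sigma_3$. The braid relations give
$$X\sigma_2X\sigma_2=\sigma_1(\sigma_3\sigma_2\sigma_3)\sigma_1\sigma_2=\sigma_1\sigma_2\sigma_3(\sigma_2\sigma_1\sigma_2)=\sigma_1\sigma_2\sigma_3\sigma_1\sigma_2\sigma_1=\Delta .$$
Since $\Delta$ commutes with $X$ and with $\sigma_2$, it follows that
$$X^{i}\sigma_2X^{i}=X^{i-1}\sigma_2^{-1}X^{i-1}\Delta. \tag{3.1}$$
Changing the middle crossing on the right gives $X^{i-1}\sigma_2X^{i-1}\Delta$, to which (3.1) applies again. Starting from $i=n$, we reach $X\sigma_2X\Delta^{n-1}=\sigma_2^{-1}\Delta^n$ after $n-1$ changes. Finally, multiply on both sides by $\sigma_3^{-n}$ and use that $\Delta^n$ is central. ∎

### 3.2. From a connected sum to a Montesinos link

For a four-braid $\beta$ and fractions $x,y$, let $L(\beta;x,y)$ be the following link.

```
      1    2    3    4
   .--.    .----.    .--.
   |  |    |    |    |  |
   | [  <x> ]   |    |  |
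   |  |    |    |    |  |
   | [      beta      ] |
   |  |    |    |    |  |
   |  |    '----'    |  |
   | [       <y>      ] |
   '--'              '--'
```

From top to bottom it has a cap on strands 2 and 3, the box $\langle x\rangle$ on strands 1 and 2, the braid $\beta$, a cup on strands 2 and 3, and the box $\langle y\rangle$ on the two remaining strands. Strand 1 is closed on the left and strand 4 on the right.

**Proposition 3.2.** *Let $m\ge1$ be odd and $x,y\in\mathbb Q\cup\{\infty\}$. Then $m$ crossing changes turn*
$$B[m,m+x]\ \#\ B(y)$$
*into*
$$N\Big(\mathsf t\big(\tfrac1x\big)+\mathsf t\big(-\tfrac{m}{m^2-1}\big)+\mathsf t\big(\tfrac1{y+m+1}\big)\Big).$$

*Proof.* Put $n=m+1$. We identify $L(\beta;x,y)$ for the two braids of Lemma 3.1.

*Before the changes.* Take $\beta=\sigma_1^n\sigma_2\sigma_1^n$. Strand 4 has no crossings above the lower box. A circle around everything on strands 1, 2 and 3 above that box therefore meets the diagram twice. The summand outside this circle is $B(y)$.

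Inside, the upper box and the first $\sigma_1^n$ form $\langle x+n\rangle$. The two upper ends of the crossing $\sigma_2$ are attached to the two right ends of this box, one directly and one through the cap. Swing the crossing to the right of the box. This is a quarter turn, so together they form
$$\mathsf t\big(\tfrac1{x+n}\big)+\mathsf t(-1)=\big\langle -1-\tfrac1{x+m}\big\rangle .$$
The lower ends of this tangle enter the second $\sigma_1^n$. Its upper right end runs down strand 3 and through the cup to the lower right end of that column. So the inner summand is the $D$ closure of
$$\big\langle -1-\tfrac1{x+m}\big\rangle*\langle n\rangle=\big\langle m-\tfrac1{m+x}\big\rangle ,$$
which is $B[m,m+x]$.

*After the changes.* Take $\beta=\sigma_3^{-n}\sigma_2^{-1}\sigma_3^{-n}\Delta^n$. Pull the cup up through the $n/2$ full twists. They become full twists on strands 1 and 4, and the lower box becomes $\langle y+n\rangle$.

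The two lower ends of $\sigma_2^{-1}$ are now attached to the two left ends of the second $\sigma_3^{-n}$, one directly and one through the cup. Swing the crossing to the left of that column. Together they form $\mathsf t(1)+\mathsf t(-1/n)=\langle n/m\rangle$. With the first $\sigma_3^{-n}$ on top we obtain
$$R=\langle -n\rangle*\langle n/m\rangle=\mathsf t\big(-\tfrac m{m^2-1}\big).$$
The upper left end of $R$ is joined to the upper right end of $\langle x\rangle$ by the cap. Its lower left end is joined to the lower right end of $\langle x\rangle$ by strand 2. Hence the link is
$$D\big((\langle x\rangle+R)*\langle y+n\rangle\big).$$
Carry the lower box around to the right of $R$. It makes a half turn in the plane, which preserves it by (T2). The result is $N(\langle x\rangle+R+\langle y+n\rangle)$. ∎

To reach the unknot, we make one outer tangle in Proposition 3.2 integral and choose the other so that (T4) applies. The two ways of doing this give Sections 4 and 5.

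## 4. Partners for torus knots and double twist knots

### 4.1. The family

For odd $m\ge3$ and integers $k\geq1$, $\ell\ge0$, put
$$J_{m,k}=B\big(-(m+1)-\tfrac1k\big),\qquad K_{m,k,\ell}=B[m,m,-k,m,m,-\ell].$$
Up to mirror image, $J_{m,k}$ is the double twist knot $C(m+1,k)$. Its alternating diagram has twist regions with $m+1$ and $k$ crossings. In particular $J_{m,1}$ is $T(2,m+2)$ up to mirror image.

**Theorem 4.1.** *Let $m\ge3$ be odd, and let $k,\ell\ge1$ have the same parity. Then*
$$u(K_{m,k,\ell})=m-1\qquad\text{and}\qquad u(K_{m,k,\ell}\#J_{m,k})\le m .$$
*For fixed $m$ and $k$, the $K_{m,k,\ell}$ are pairwise distinct prime two-bridge knots. If $k$ is odd, then $u(J_{m,k})=(m+1)/2$, so the saving is at least $(m-1)/2$.*

Mirroring both summands covers the other chirality of $J_{m,k}$. For odd $k$ the theorem gives
$$\frac{u(K_{m,k,\ell}\#J_{m,k})}{u(K_{m,k,\ell})+u(J_{m,k})}\le\frac{2m}{3m-1},$$
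and the right side tends to $2/3$. For either parity of $k$, it shows that $J_{m,k}$ has partners whenever $u(J_{m,k})\ge2$.

Proposition 4.3 proves the upper bounds and Proposition 4.4 the lower bounds.

**Remark 4.2.** The partner contains the block $(m,m)$ twice, and Lemma 2.2 spends $(m-1)/2$ changes on each copy. The half twist move removes the first copy and produces the tangle $R$, which cancels the second. The twists $\Delta^{m+1}$ that it releases undo $J_{m,k}$. So $m$ changes complete three tasks, each of which takes about $m/2$ changes when done directly.

### 4.2. The first three examples

For torus knots, $\ell=0$ also works and gives smaller partners. Here $K_{m,1,0}=B[m,m+1,m+1]$. By (2.2) and (2.1) this is
$$B[(-2)^{(m-1)},m-1,(-2)^{(m)}],$$
so Lemma 2.1 gives $u(K_{m,1,0})\ge m-1$. Proposition 4.3 supplies the upper bounds in the table. Knot names are up to mirror image.

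| $m$ | $J$ | $K$ | $u(J)$ | $u(K)$ | $u(K\#J)$ |
|---|---|---|---|---|---|
| 3 | $5_1$ | $B(41/15)=9_{20}$ | 2 | 2 | $\le3$ |
| 5 | $7_1$ | $B(169/35)$ | 3 | 4 | $\le5$ |
| 7 | $9_1$ | $B(433/63)$ | 4 | 6 | $\le7$ |

Another instance is $J_{5,3}=9_3$. It is one of the three knots of unknotting number three with at most ten crossings that [BH2, Section 3] lists as having no known partner. Theorem 4.1 gives it partners with a saving of at least two.

### 4.3. Unknotting the sum with $m$ changes

**Proposition 4.3.** *For odd $m\ge3$, $k\ge1$ and $\ell\ge0$ we have*
$$u(K_{m,k,\ell}\#J_{m,k})\le m,\qquad u(K_{m,k,\ell})\le m-1,\qquad u(J_{m,k})\le\tfrac{m+1}2 .$$

*Proof.* Apply Proposition 3.2 with
$$x=-1/[-k,m,m,-\ell],\qquad y=-(m+1)-1/k .$$
The starting knot is $K_{m,k,\ell}\#J_{m,k}$. The third tangle at the end is $\mathsf t(-k)$, and we add it to the second. We arrive at
$$N\Big(\mathsf t\Big(k+\frac{\ell m+1}{\ell(m^2-1)+m}\Big)+\mathsf t\Big(-k-\frac m{m^2-1}\Big)\Big).$$
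This is the unknot by (T4), because
$$(\ell m+1)(m^2-1)-m\big(\ell(m^2-1)+m\big)=-1 .$$

For the partner, Lemma 2.2 takes $K_{m,k,\ell}$ to $B[m,m,-\ell]$. A second application, with $z=\infty$, takes that knot to the unknot. Finally, $(m+1)/2$ changes in the first twist region of $J_{m,k}$ give the unknot $B(-1/k)$. ∎

### 4.4. Why the partner requires $m-1$ changes

**Proposition 4.4.** *Under the hypotheses of Theorem 4.1 we have $|\sigma(K_{m,k,\ell})|=2(m-1)$. If $k$ is odd, then $|\sigma(J_{m,k})|=m+1$.*

*Proof.* Two applications of (2.1) give
$$[m,m,-k,m,m,-\ell]=
\begin{cases}
[m-1,(-2)^{(m-1)},-k-1,\ m-1,(-2)^{(m-1)},-\ell-1], & k,\ell\text{ odd},\\
[m-1,(-2)^{(m-1)},-k-2,\ (-2)^{(m-1)},m-1,-\ell], & k,\ell\text{ even}.
\end{cases}$$
In both lines all entries are even and nonzero. Two are positive and $2m$ are negative, so Lemma 2.1 gives the first claim.

The mirror image of $J_{m,k}$ is $B[m+1,-k]$. By (2.2) it equals $B[(-2)^{(m)},-k-1]$. For odd $k$ these are $m+1$ negative even entries. ∎

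Put $d=\ell(m^2-1)+m$. The determinant of $K_{m,k,\ell}$ is
$$(m^2-1)(kd+\ell m+1)+md,$$
which increases strictly with $\ell$. Theorem 4.1 follows.

### 4.5. Other torus knots and twist families

A saving passes from a knot $J$ to every knot with a minimal unknotting sequence through $J$, as observed in [BH1]. Feller [Fe] proved that, for positive torus knots, $T(a',b')$ lies on a minimal unknotting sequence of $T(a,b)$ whenever $a'\le a$ and $b'\le b$.

**Corollary 4.5.** *Every torus knot $T(a,b)$ with $2\le a<b$ and $b\ge5$ has infinitely many two-bridge partners with saving at least $(b-4)/2$.*

*Proof.* Let $q$ be the largest odd integer with $q\le b$. Take a partner $K$ of $T(2,q)$ from Theorem 4.1, with $m=q-2$ and the appropriate chirality. In $K\#T(a,b)$, first change the second summand to $T(2,q)$ along a minimal sequence. This gives
$$u(K\#T(a,b))\le u(T(a,b))-\tfrac{q-1}2+u(K)+1 ,$$
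so the saving is at least $(q-3)/2\ge(b-4)/2$. ∎

Because the saving is large, it survives a bounded number of additional crossing changes. We can therefore treat knots whose unknotting numbers are unknown.

**Corollary 4.6.** *Let a knot $G_0$ meet a disc transversely in $w\ge2$ points, all with the same sign. Let $G_N$ be obtained by adding $N$ full twists along the disc. There is a constant $C$ such that, for all sufficiently large $|N|$, the knot $G_N$ has a two-bridge partner with saving at least $w|N|/2-C$.*

*Proof.* By mirroring, it suffices to treat right-handed twists. Outside a neighborhood of the disc, the knot consists of $w$ arcs in a ball. They run from one side of the disc to the other and permute the $w$ points cyclically. Some number $c$ of crossing changes turns them into a braid with the same permutation, and we may choose this braid to be conjugate to the positive braid $\sigma_1\cdots\sigma_{w-1}$.

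The full twist is central, so the same $c$ changes turn $G_N$ into $T(w,wN+1)$ for every $N\geq1$. They alter each of $u(G_N)$ and $u(K\#G_N)$ by at most $c$. Corollary 4.5 then gives a saving of at least $(wN-3)/2-2c$. ∎

## 5. Partners for knots of unknotting number one

We now take $m=3$ and make the first tangle in Proposition 3.2 integral.

### 5.1. The family

Put
$$E_j=B[3,3,j],\qquad P_{j,t}=B\big(-[4,j+1,2,3,2,t]\big).$$
The knot $E_j$ has determinant $8j-3$. For $j=3,4,5,6$ it is $7_7$, $8_{13}$, $9_{14}$, $10_{10}$, up to mirror image. By (2.1) and (2.2) it equals both $B[2,-2,-2,j-1]$ and $B[-2,-2,2,j]$. For $j\ge3$ it therefore has genus two and is not a twist knot.

**Theorem 5.1.** *Let $j\ge3$ and $t\ge7$ have the same parity. Then*
$$u(E_j)=1,\qquad u(P_{j,t})=3,\qquad u(P_{j,t}\#E_j)\le3 .$$
*For fixed $j$, the $P_{j,t}$ are pairwise distinct prime two-bridge knots.*

The partners are distinguished by their determinants $4j(8t-5)+4t-3$. Lemma 2.2 with $z=\infty$ unknots $E_j$ with one change. The next two propositions prove the rest.

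### 5.2. Three changes for every member

**Proposition 5.2.** *For $j\ge3$ and $t\ge1$, three crossing changes suffice to unknot $P_{j,t}\#E_j$, and three suffice to unknot $P_{j,t}$.*

*Proof.* Apply Proposition 3.2 with $m=3$, $x=-1/j$ and $y=-[4,j+1,2,3,2,t]$. The starting knot is $E_j\#P_{j,t}$. We have
$$\frac1{y+4}=[j+1,2,3,2,t]=j+\frac{3t-2}{8t-5},$$
so the final knot is
$$N\Big(\mathsf t\big(-j-\tfrac38\big)+\mathsf t\big(j+\tfrac{3t-2}{8t-5}\big)\Big).$$
It is trivial by (T4), since $8(3t-2)-3(8t-5)=-1$.

In the mirror image of $P_{j,t}$, two changes replace the first entry by $0$. By (T3) this leaves $B[2,3,2,t]$. One more change gives $B[2,1,2,t]=B[1,1,t]$, which is the unknot. ∎

**Remark 5.3.** The knot $P_{3,1}$ is $9_{13}$ up to mirror image, and Owens proved $u(9_{13})=3$ [Ow]. So $7_7$ and $9_{13}$, suitably mirrored, are partners as well.

### 5.3. Why the partners require three changes

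We use the lattice setup of [DKT1, Section 5.5]. Write $\Sigma(K)$ for the double branched cover of $K$. The sign of $\sigma(K)$ is fixed by identifying it with the signature of the double cover of the four-ball, branched along a pushed-in Seifert surface.

The input is a result of Owens [Ow, Theorem 3 and Lemma 2.2]. If $\sigma(K)=4$ and $u(K)=2$, then $\Sigma(K)$ bounds a simply connected positive definite four-manifold $W$. The intersection form of $W$ has rank four and determinant $\det K$, and it has a basis containing two orthogonal vectors of square two.

**Proposition 5.4.** *If $j\ge3$ and $t\ge7$ have the same parity, then $u(P_{j,t})\ge3$.*

*Proof.* Put $p/q=[4,j+1,2,3,2,t]$. This fraction has the even expansions
$$\frac pq=\begin{cases}[4,j,-2,2,2,t],& j,t\text{ even},\\ [4,j+1,2,2,-2,t-1],& j,t\text{ odd}.\end{cases}$$
Let $K$ be whichever of $P_{j,t}$ and its mirror image has $\Sigma(K)$ equal to $+p/q$ surgery on the unknot. The linear plumbing with these even weights is the branched cover of a Seifert surface for $K$. Its pivots give $\sigma(K)=4$, as in Lemma 2.1. Hence $u(K)\ge2$.

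Suppose that $u(K)=2$, and take $W$ as above. Riemenschneider's point rule [Ri] gives
$$\frac p{p-q}=[2,2,3,2^{(j-2)},4,4,2^{(t-2)}].$$
The linear plumbing with these weights is simply connected and positive definite. It has rank $j+t+1$ and boundary $-\Sigma(K)$. Glue it to $W$. By Donaldson's theorem [Do], the two intersection lattices embed orthogonally in the standard lattice $\mathbb Z^{j+t+5}$. Their sum has odd index $p$, so the two bases together are independent modulo two.

*The blocks.* A vector of square two has two nonzero coordinates, each $\pm1$. By independence modulo two, different basis vectors of square two have different supports. Two of them are therefore orthogonal exactly when their supports are disjoint.

It follows that a run of $i$ consecutive twos occupies a block of $i+1$ coordinates. After changing signs, its vectors are the consecutive differences of the unit vectors in that block. The three runs in the plumbing and the two vectors from $W$ give disjoint blocks of sizes
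$$3,\qquad j-1,\qquad t-1,\qquad 2,\qquad 2 .$$
These sizes add up to $j+t+5$, so the blocks use every coordinate.

A vector orthogonal to a run is constant on its block. A plumbing vertex adjacent to the end of a run is constant on its block except in one position, where it differs by one.

*The contradiction.* Let $v$ be the vertex of weight three, and let $v'$ be the second vertex of weight four. They are not adjacent, so $v\cdot v'=0$.

The vertex $v'$ is adjacent to the last run. Its repeated value on that block occurs $t-2\ge5$ times, so it is zero, and the block contributes one to $v'\cdot v'=4$. On the other blocks $v'$ is constant, and each of them has size at least two. The remaining three must therefore come from a single block of size three, on which $v'=\pm(1,1,1)$.

That block belongs to the first or the second run, and $v$ is adjacent to both. So the entries of $v$ on it add up to $\pm1$ modulo three. On the block of the last run $v$ is constant, and hence zero since $v\cdot v=3$. Thus $v\cdot v'\neq0$, a contradiction. ∎

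This proves Theorem 5.1.
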